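# One Best Response Is as Hard as Learning All Actions in Almost Every Binary Game over Unreliable Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with two actions wants to best-respond to $N$ other agents, each of which knows only its own binary action. The agents share a broadcast network whose links fail independently with a fixed probability. The first agent's utility is common knowledge, so every message can be tailored to the one bit it needs. We show that, for almost every utility function, this saves at most a constant factor over learning the whole action profile. If links flip bits and the speaking order is fixed, beating a coin toss by a constant margin on a uniformly random profile takes $\Omega(N\log\log N)$ broadcasts. If links drop messages, and in each round every agent may stay silent or broadcast a symbol from a fixed alphabet, it takes at least $(1-o(1))\log^*N$ rounds. Both bounds match known protocols up to a constant factor, and the first also holds for an explicit polynomial-time function. To our knowledge, it is the first superlinear lower bound at constant error for any Boolean function of one-bit inputs in El Gamal's noisy broadcast model. The same bounds apply to reaching the unique Nash equilibrium in a family of exact potential games.

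## I. Introduction

Robots in a team, devices on a power grid and people in a social network take actions whose value depends on what everyone else does. Decentralized learning algorithms for such systems alternate between two operations. Agents exchange messages to estimate one another's actions, and then each agent best-responds to its estimate. Unreliable links make the first operation expensive.

Aydın and Eksin [1] reduce this expense with short messages that are sent only when they are likely to matter to the receiver. Their convergence analysis still rests on every agent learning the action of every other agent. This looks wasteful, since an agent with two actions needs only one bit: which action is better. We ask how much can be saved if the whole network works to deliver just this bit. In anonymous games the saving is an unbounded factor [7], [8].

We show that in almost every binary-action game the saving is at most a constant factor (Theorem 4). Over broadcast links that flip bits, with a fixed speaking order, one best response takes $\Omega(N\log\log N)$ broadcasts. Over broadcast links that drop messages, with voluntary transmissions from a fixed alphabet, it takes $\Omega(\log^*N)$ rounds. Below these thresholds the agent is right on a uniformly random profile with probability at most $1/2+o(1)$. The bounds carry over to equilibrium learning in a family of potential games (Section V).

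Counting protocols cannot prove this, because there are more protocols than Boolean functions. We count beliefs instead. We reveal the transcript and all actions outside a small random set, and consider the posterior belief on that set. If this belief is simple (Condition 1) and locally uncertain (Condition 2), it says almost nothing about a typical function (Theorem 1). The main step is that unreliable links force simplicity. With bit flips, the belief is close to the exponential of a polynomial of degree four, whatever the agents compute (Theorem 2). Theorem 3 is the counterpart for dropped messages.

### A. Related Literature

Inertial best-response with networked beliefs is analyzed in [1], [2]. Communication lower bounds for equilibrium learning [3], [4] assume reliable links and derive hardness from large private utility tables. Here each agent has one private bit, and all the hardness comes from the links.

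El Gamal [5] introduced the noisy broadcast model. Gallager [6] showed that $O(N\log\log N)$ broadcasts suffice to learn all $N$ bits. The closest work is by Goyal, Kindler and Saks [7], who proved that this is optimal for learning all bits. For Boolean functions of linear sensitivity they obtained the same bound when the error must be polynomially small. They also computed the Hamming weight with $O(N)$ broadcasts at constant error. Thus even parity is easy at constant error, and sensitivity cannot explain hardness there. To our knowledge, it has remained open whether any Boolean function, explicit or not, needs superlinearly many broadcasts at constant error. Theorem 4(i) settles this with the optimal order.

Other lower bounds concern planar networks [9] or the simulation of general interactive protocols, whose inputs may be long [10]. The fixed speaking order matters, since the bound of [7] fails when speakers are chosen adaptively [11]. For dropped messages, Grossman, Haeupler and Mohanty [8] showed that $O(\log^*N)$ one-bit rounds suffice to learn all bits, and that $O(1)$ rounds suffice for symmetric functions. Theorem 4(ii) shows that the larger number is needed for almost every single output bit.

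We borrow several ideas. The reduction in Lemma 1 and the comparison of neighboring inputs in Appendix B follow [7]. Revealing randomness in small increments until a posterior stabilizes comes from pinning arguments [12], [13]. Limited independence is used to extract from simple sources in [14], and reading a function's description from its own input goes back at least to [15].

## II. Multi-Agent Systems in Unreliable Broadcast Networks

### A. Notation

For a binary vector $x$, let $x^k$ be $x$ with bit $k$ flipped, and let $1_T$ be the indicator vector of a set $T$. The number of applications of $\ln$ that bring $N$ to at most $1$ is $\log^*N$. Throughout, $N$ is large and
$$m=\lfloor N^{1/100}\rfloor .$$
All $o(1)$ terms are uniform over the protocols considered.

We write $D(P\|Q)$ for relative entropy and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the following standard facts.

- **(F1)** $H$ is a metric, and $1-H^2/2$ is multiplicative over products. Also $H^2\le D(P\|Q)\le\sum(P-Q)^2/Q$ and $\mathbb E_P\ln^+(P/Q)\le D(P\|Q)+1$. If $P\le VQ$, then $D(P\|Q)\le(2+\ln V)H^2(P,Q)$ [16].
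- **(F2)** If the events $E_k$ are independent with probability $\theta$, then every event $B$ of positive probability satisfies $\sum_k(\mathbb P(E_k\mid B)-\theta)^2\le\frac12\ln(1/\mathbb P(B))$. This is superadditivity of relative entropy followed by Pinsker's inequality [17].
- **(F3)** A subset $V$ of a hypercube spans at most $\frac12|V|\log_2|V|$ edges [17].
- **(F4)** Let $\mathcal P_d$ be the family of sets $\{v\in\{0,1\}^m:P(v)>0\}$, where $P$ is a real polynomial of degree at most $d$. For $d\ge2$, its VC dimension is at most $m^d$, so $|\mathcal P_d|\le2^{2m^{d+1}}$ by Sauer's lemma [18].

### B. Game-Theoretical Definition

Agents $0,1,\dots,N$ have the action set $\{0,1\}$. Agent $k\ge1$ privately knows its action $x_k$, and $x$ is uniform on $\{0,1\}^N$. The utility $u_0$ of agent $0$ has no ties and is known to everyone. Its *best-response function* is
$$f(x)=\arg\max_{a\in\{0,1\}}u_0(a,x).$$
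If the entries of $u_0$ are independent draws from one continuous distribution, then $f$ is a uniformly random Boolean function. This is the sense of "almost every game."

### C. Communication over Unreliable Links

A transmission is a broadcast: the same symbol is offered to all other agents. Failures are independent across receivers and transmissions. We consider two networks.

- **Noisy network.** Agents broadcast single bits in an order fixed in advance, and some may speak much more often than others. Each reception is flipped with a fixed probability $\epsilon\in(0,1/2)$. The cost is the number of broadcasts.
- **Lossy network.** In each round every agent broadcasts a symbol from a fixed finite alphabet $\Sigma$, one of which may stand for silence. Each reception succeeds with a fixed probability $p\in(0,1)$ and is otherwise erased. The cost is the number of rounds.

A message may be any function of the sender's action, its past receptions, and private and shared randomness. Acknowledgements count as ordinary broadcasts. At the end, agent $0$ outputs a bit, and the protocol *succeeds* if this bit is $f(x)$.

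### D. Public Beliefs

We move to a model in which the transcript is public.

**Definition 1 (Board protocol).** There are $N+1$ observers and a uniform input $x\in\{0,1\}^n$, where $N/4\le n\le N$. The *data* of observer $j$ consist of private randomness and a copy $y_j$ of $x$. In a *noisy copy* each coordinate is flipped with probability $\theta$. In a *lossy copy* it is replaced by "?" with probability $\theta$. All these choices are independent. The observers write $L$ bits on a public board in a fixed order. Each bit is a function of the writer's data and the earlier bits. The last bit of the final board $w$ is the output.

For a prefix $h$ of the board, let $g_{j,h}(y)$ be the probability that observer $j$, holding the copy $y$, writes its own bits of $h$ when shown the others. Put $Q_{j,h}(x)=\mathbb E[g_{j,h}(y_j)\mid x]$. The prefix $h$ appears exactly when every observer is consistent with it. Hence
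$$\mathbb P(h\mid x)=\prod_jQ_{j,h}(x).\tag{1}$$
Given $(x,h)$, the observers' data remain independent, and those of $j$ are conditioned on an event of probability $Q_{j,h}(x)$.

**Lemma 1 (reduction).** Fix the shared randomness. In each case below, a board protocol reproduces the joint law of the input and the output.

*(i)* A noisy-network protocol makes at most $BN$ broadcasts, with $B\ge1$. The input consists of the actions of $n\ge N/4$ agents that each broadcast at most $4B$ times, and the other actions are fixed. The board protocol has noisy copies, $\theta=\epsilon^{4B}$ and $L\le2BN+1$.

*(ii)* A lossy-network protocol has $R\ge1$ rounds. The board protocol has lossy copies, $n=N$ and $\theta=(1-p)^R$. It has $R+1$ rounds, and what an observer writes in a round depends only on its data and earlier rounds. Each observer writes at most $\beta=2R\lceil\log_2|\Sigma|\rceil+1$ bits in total.

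*Proof:* See Appendix A. ∎

Let $Z$ be side information that is independent of $x$ but may depend on the noise. Let $S$ be a uniformly random set of $m$ coordinates, independent of everything else. The *public belief* $\mu$ is the law of $x_S$ given
$$\mathcal G=(S,\,x_{S^c},\,w,\,Z).$$
We write $x[v]$ for $x$ with $x_S$ replaced by $v\in\{0,1\}^m$. We also put
$$\rho_k=\mathbb P(w\mid x^k,Z)\big/\mathbb P(w\mid x,Z).$$
For $k\in S$, flipping bit $k$ of $x_S$ multiplies its $\mu$-probability by $\rho_k$. In the two conditions below, $\mathcal C$ is a family of subsets of $\{0,1\}^m$ that does not depend on the protocol.

**Condition 1 (Simple beliefs).** There is a random function $\nu\ge0$ on $\{0,1\}^m$ such that $\{\nu>t\}\in\mathcal C$ for all $t>0$, and $\mathbb E\|\mu-\nu\|_1=o(1)$.

**Condition 2 (Local uncertainty).** With probability $1-o(1)$, at least $nm^{-1/4}$ coordinates $k$ have $\rho_k\ge m^{-1/4}$.

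## III. Hardness of Balanced Best-Response Functions

**Definition 2 (Balanced function).** A Boolean function is *$\mathcal C$-balanced* if its restriction $\phi$ to any $m$-dimensional subcube satisfies
$$\Big|\sum_{v\in C}(-1)^{\phi(v)}\Big|\le\frac{|C|}{N}\qquad\text{for all }C\in\mathcal C\text{ with }|C|\ge N^{20}.\tag{2}$$

Fixing some of the inputs preserves this property.

We next define an explicit function $f^\star$ on $N$ bits. Let $q=\lceil\log_2(N+1)\rceil$, and take distinct nonzero $\alpha_k\in\mathbb F_{2^q}$. Call the first $\lceil N/2\rceil$ input bits $z$. Read the $mq$ bits of
$$\Lambda(z)=\sum_kz_k\,(\alpha_k,\alpha_k^2,\dots,\alpha_k^m)$$
as an element of $\mathbb F_{2^{mq}}$. Read the next $2m^7q=o(N)$ input bits as a *seed* $s=(s_i)_{0\le i<2m^6}$ of elements of that field, and ignore the rest. Set
$$f^\star(z,s)=\text{the first bit of }\sum_is_i\Lambda(z)^i .$$
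The fields can be constructed in deterministic polynomial time [19], so $f^\star$ is computable in polynomial time.

**Lemma 2 (existence).**

*(i)* If $|\mathcal C|\le2^{N^6}$, then all but a $2^{-N}$ fraction of the Boolean functions on $\{0,1\}^N$ are $\mathcal C$-balanced. Some balanced function has circuits of polynomial size.

*(ii)* For all but an $o(1)$ fraction of the seeds $s$, the function $f^\star(\cdot,s)$ is $\mathcal P_4$-balanced.

*Proof:* Let the values of $\phi$ be uniform and $t$-wise independent, with $t\le N^{10}$ even. The $t$-th moment of the sum in (2) is at most $(t|C|)^{t/2}$. So (2) fails for a given $C$ with probability at most $(tN^2/|C|)^{t/2}\le2^{-t}$.

For (i), there are at most $3^N|\mathcal C|\le2^{N^7}$ sets to check, and we take $t=2N^7$. The union bound applies to a uniformly random function. It also applies to the first bit of a random polynomial of degree less than $t$ over $\mathbb F_{2^N}$, which has small circuits.

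For (ii), any $m$ of the vectors defining $\Lambda$ are linearly independent by the Vandermonde determinant. So $\Lambda$ is injective on every $m$-dimensional subcube. The image of a set $C$ in such a subcube is determined by the free coordinates, an offset in $\mathbb F_{2^{mq}}$, and $C$. There are at most $N^m2^{mq}2^{2m^5}\le2^{m^6}$ images. Apply the union bound to them with $t=2m^6$. ∎

For a function $\nu\ge0$, let $\tau(\nu)$ be the largest $\nu$-mass of a set of at most $N^{20}$ points.

**Lemma 3 (no short list).** Under Condition 2, $\mathbb E\,\tau(\mu)=o(1)$.

*Proof:* Put $A=m^{1/4}$ and $d=m/(2A)$. Call $v$ *uncertain* if at least $d$ of its neighbors have probability at least $\mu(v)/A$. Suppose the event in Condition 2 holds. Since $S$ is independent of $(x,w,Z)$, the number of $k\in S$ with $\rho_k\ge1/A$ is hypergeometric with mean at least $2d$. By Chebyshev's inequality, $x_S$ is uncertain with probability $1-o(1)$. So the points that are not uncertain have expected $\mu$-mass $o(1)$.

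Let $U$ be the set of uncertain points with $\mu(v)\ge N^{-21}$. Let $V=\{\mu\ge N^{-21}/A\}$, so that $|V|\le N^{22}$. Apply (F3) to $V\cap\{\mu>t\}$ and integrate over $t$. This gives
$$\frac dA\,\mu(U)\le2\sum_{\text{edges }vv'\text{ in }V}\min\{\mu(v),\mu(v')\}\le22\log_2N .$$
Hence $\mu(U)=O(m^{-1/2}\log N)$. Finally, points of probability less than $N^{-21}$ contribute at most $1/N$ to $\tau(\mu)$. ∎

**Theorem 1.** Suppose Conditions 1 and 2 hold and $f$ is $\mathcal C$-balanced. Then the board protocol outputs $f(x)$ with probability at most $1/2+o(1)$.

*Proof:* Let $\chi(v)=(-1)^{f(x[v])}$. We have
$$\sum_v\nu(v)\chi(v)=\int_0^\infty\sum_{v:\,\nu(v)>t}\chi(v)\,dt .$$
By (2), the level sets with at least $N^{20}$ points contribute at most $\|\nu\|_1/N$ in absolute value. The smaller level sets are nested, so they contribute at most $\tau(\nu)$. Therefore
$$\Big|\sum_v\mu(v)\chi(v)\Big|\le\frac1N+\tau(\mu)+3\|\mu-\nu\|_1 .$$
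The right side has expectation $o(1)$ by Lemma 3 and Condition 1. The output is determined by $\mathcal G$. It is therefore correct with probability at most $\frac12+\frac12\mathbb E|\sum_v\mu(v)\chi(v)|$. ∎

## IV. Beliefs in Noisy and Lossy Networks

### A. High-Order Terms on a Random Subcube

The observers do not know $S$. The next lemma shows that their behavior therefore has almost no high-order dependence on it.

**Lemma 4.** Let $\xi_1,\dots,\xi_n$ be independent with mean zero and variance at most $\gamma$, and write $\xi_W=\prod_{k\in W}\xi_k$. Let $G$ be a random variable on the same space with $|G|\le1$. For each $m$-set $S$, choose any numbers $c_W(S)$ with $|c_W(S)|\le2^{|W|}$. If $4\gamma m^2/n\le N^{-0.9}$, then
$$\mathbb E_S\Big|\sum_{W\subseteq S,\ |W|>d}c_W(S)\,\mathbb E[G\xi_W]\Big|\le2N^{-0.45(d+1)} .$$

*Proof:* Absorb the sign of each sum into its coefficients. The left side becomes $\mathbb E[G\sum_{|W|>d}\bar c_W\xi_W]$, where
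$$|\bar c_W|\le2^{|W|}\,\mathbb P(W\subseteq S)\le(2m/n)^{|W|}.$$
The $\xi_W$ are orthogonal. By Cauchy–Schwarz, the square of the left side is at most
$$\sum_{i>d}n^i(2m/n)^{2i}\gamma^i\le\sum_{i>d}N^{-0.9i}.\qquad∎$$

### B. Noisy Links

**Theorem 2.** Consider a board protocol with noisy copies and $\theta=(\ln N)^{-1/25}$. There is side information $Z$ for which Condition 1 holds with $\mathcal C=\mathcal P_4$, whatever the length $L$. If $L\le N\sqrt{\ln N}$, then Condition 2 holds as well.

*Proof:* We find a small part of the noise that barely affects the belief. Averaging the log-likelihood over that part then makes it a polynomial.

*Step 1: splitting the noise.* Put $M=m^3$, $\sigma=\theta/(2M)$ and $\kappa=2/\theta$. Write
$$y_j=x\oplus\zeta_j^0\oplus\zeta_j^1\oplus\dots\oplus\zeta_j^M,$$
where all noise bits are independent. The bits of $\zeta^1_j,\dots,\zeta^M_j$ equal $1$ with probability $\sigma$. Those of $\zeta_j^0$ equal $1$ with the probability $\theta_0$ given by $(1-2\theta_0)(1-2\sigma)^M=1-2\theta$. Then $\theta/2\le\theta_0\le\theta$.

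Let $\zeta^r=(\zeta^r_j)_j$. The chain rule gives
$$\sum_{r=1}^MI\big(x_S;\zeta^r\mid S,x_{S^c},w,\zeta^1,\dots,\zeta^{r-1}\big)\le m\ln2 .$$
Fix an $r$ whose term is at most $m^{-2}$. Set $Z=(\zeta^1,\dots,\zeta^{r-1})$ and $\zeta=\zeta^r$.

As in (1), $\mathbb P(w\mid x,Z,\zeta)=\prod_jF_j(x\oplus\zeta_j)$. Here $F_j$ is a shift of $g_{j,w}$, averaged over the remaining noise. That noise has flip probability in $[\theta/2,\theta]$. So $F_j$ is positive, and flipping one coordinate changes it by a factor of at most $\kappa$.

Let $\pi_v$ be the law of $\zeta$ given $\mathcal G$ and $x_S=v$. With $\bar F_j(v)=\mathbb E_{\zeta_j}F_j(x[v]\oplus\zeta_j)$ taken under the prior, Bayes' rule gives
$$\mu(v)\propto\prod_j\bar F_j(v),\qquad\pi_v=\prod_j\pi_{j,v},\qquad\pi_{j,v}(\zeta_j)=\frac{\mathbb P(\zeta_j)\,F_j(x[v]\oplus\zeta_j)}{\bar F_j(v)}.\tag{3}$$

*Step 2: a nearby function.* Let $u=x_S$. Given $\mathcal G$, draw $v$ from $\mu$ independently of $u$. Compare both $\pi_u$ and $\pi_v$ with the law of $\zeta$ given $\mathcal G$. By (F1),
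$$\mathbb E\,H^2(\pi_u,\pi_v)\le4I(x_S;\zeta\mid\mathcal G)\le4m^{-2}.$$
If $H^2(\pi_u,\pi_v)\le1$, multiplicativity gives $\sum_jH^2(\pi_{j,u},\pi_{j,v})\le2H^2(\pi_u,\pi_v)$. By (3), $\pi_{j,u}\le\kappa^{2m}\pi_{j,v}$. Applying (F1) to each observer, we get
$$\min\{1,D(\pi_u\|\pi_v)\}\le4(1+m\ln\kappa)\,H^2(\pi_u,\pi_v).$$
This inequality is trivial if $H^2(\pi_u,\pi_v)>1$. Define
$$\nu_0(v)=\mu(v)\,e^{-D(\pi_u\|\pi_v)}.$$
Then $\nu_0\le\mu$, and $\mathbb E\|\mu-\nu_0\|_1\le16(1+m\ln\kappa)/m^2=o(1)$.

Expand $D(\pi_u\|\pi_v)$ using (3). The terms $\ln\bar F_j(v)$ cancel against $\ln\mu(v)$. If $T\subseteq S$ is the set where $v$ and $u$ differ, then
$$\ln\nu_0(v)=\text{const}+\sum_j\Psi_j(T),\qquad\Psi_j(T)=\mathbb E_{\zeta_j\sim\pi_{j,u}}\,G_j(\zeta_j\oplus1_T).\tag{4}$$
Here the constant does not depend on $v$, and $G_j(\zeta_j)=\ln\big(F_j(x\oplus\zeta_j)/F_j(x)\big)$. We have $|G_j|\le n\ln\kappa$. Both $G_j$ and $\pi_{j,u}$ are determined by $(x,w,Z)$, which is independent of $S$.

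*Step 3: low degree.* Fix $(x,w,Z)$. Conditioning further on $y_j$ writes $\pi_{j,u}$ as a mixture of product laws. In each of them, the odds of $\zeta_{jk}=1$ are within a factor $\kappa$ of $\sigma/(1-\sigma)$. So these odds lie in $[\sigma/\kappa,1]$.

Take one such product law, with marginals $\lambda_k$, and define
$$1+\xi_k=\lambda_k(1-\zeta_{jk})\big/\lambda_k(\zeta_{jk}).$$
The $\xi_k$ are independent, with mean zero and variance at most $\gamma=\kappa/\sigma=4m^3/\theta^2$. Thus $4\gamma m^2/n\le N^{-0.9}$. A change of variables gives
$$\mathbb E\,G_j(\zeta_j\oplus1_T)=\mathbb E\Big[G_j(\zeta_j)\prod_{k\in T}(1+\xi_k)\Big]=\sum_{W\subseteq T}\mathbb E[G_j\xi_W].$$
The terms with $|W|\le4$ form a polynomial of degree at most four in $1_T$, and hence in $v$.

For each $S$, let $T(S)\subseteq S$ maximize the absolute value of the sum of the remaining terms. Apply Lemma 4 with $c_W(S)=\mathbf 1\{W\subseteq T(S)\}$. The expected maximum is at most $2N^{-2.25}\,n\ln\kappa$. Now average over the mixture, whose weights do not depend on $S$, and sum over the $N+1$ observers. By (4), there is a random polynomial $P$ of degree at most four with
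$$\mathbb E\max_v|\ln\nu_0(v)-P(v)|=O(N^{-1/4}\ln\kappa).$$
Put $\nu=e^P$ when this maximum is at most $N^{-1/8}$, and $\nu=0$ otherwise. Then $\mathbb E\|\mu-\nu\|_1=o(1)$, and the level sets of $\nu$ lie in $\mathcal P_4$.

Condition 2 is proved in Appendix B. ∎

**Remark 1.** The exponential of a quadratic can concentrate on a single Hamming weight and still have large entropy. This is why Theorem 2 is compatible with the linear-cost protocol for parity in [7].

### C. Lossy Links

**Theorem 3.** Fix $p$, $\Sigma$ and $c<1$. There is a family $\mathcal C$ with $|\mathcal C|\le2^{N^6}$ such that every board protocol from Lemma 1(ii) with $R\le c\log^*N$ satisfies Conditions 1 and 2, with no side information.

*Proof:* See Appendix C. ∎

### D. The Cost of One Best Response

**Theorem 4.** Let the action profile be uniformly random.

*(i)* Fix $\epsilon\in(0,1/2)$. For all but a $2^{-N}$ fraction of the best-response functions, and for the explicit function $f^\star$, every noisy-network protocol with at most
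$$\frac{N\ln\ln N}{100\ln(1/\epsilon)}$$
broadcasts succeeds with probability at most $1/2+o(1)$.

*(ii)* Fix $p\in(0,1)$, $\Sigma$ and $c<1$. For all but a $2^{-N}$ fraction of the best-response functions, and for some with circuits of polynomial size, every lossy-network protocol with at most $c\log^*N$ rounds succeeds with probability at most $1/2+o(1)$.

*Proof:* For (i), put $B=\ln\ln N/(100\ln(1/\epsilon))$, so that $\epsilon^{4B}=(\ln N)^{-1/25}$. Fewer than $N/4$ agents broadcast more than $4B$ times. So at least $N/4$ of the agents $1,\dots,\lceil N/2\rceil$ broadcast at most $4B$ times. Keep their actions free, and fix all other actions and the shared randomness.

Lemma 1(i) gives a board protocol to which Theorem 2 applies. By Theorem 1, it succeeds with probability at most $1/2+o(1)$ whenever the restricted function is $\mathcal P_4$-balanced. For all but a $2^{-N}$ fraction of functions, every restriction is balanced by Lemma 2(i). For $f^\star$, the seed is among the fixed actions, and Lemma 2(ii) covers all but an $o(1)$ fraction of its values. Averaging over what was fixed proves (i).

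Part (ii) follows in the same way from Lemma 1(ii), Theorem 3, Lemma 2(i) and Theorem 1. ∎

Both bounds have the optimal order. Agent $0$ can learn all of $x$ with probability at least $2/3$ using $O(N\log\log N)$ noisy broadcasts [6], [7], or $O(\log^*N)$ lossy one-bit rounds [8, Theorem 1].

## V. Equilibrium Learning in a Potential Game

Let $f$ be common knowledge, and let $x_k$ now be a private preference of agent $k$. Define the game $\Gamma_{f,x}$ by
$$u_0(a)=\mathbf 1\{a_0=f(a_1,\dots,a_N)\},\qquad u_k(a)=2\cdot\mathbf 1\{a_k=x_k\}+u_0(a).$$
It has the exact potential $u_0(a)+2\sum_k\mathbf 1\{a_k=x_k\}$, so it is weakly acyclic. The action $x_k$ is strictly dominant for agent $k$. Hence $(f(x),x)$ is the unique Nash equilibrium, and it is strict. These games therefore lie in the class studied in [1]. Over reliable links, one round of $N$ broadcasts reaches the equilibrium.

**Corollary 1.** For the functions $f$ in the corresponding part of Theorem 4, reaching the equilibrium of $\Gamma_{f,x}$ with probability at least $2/3$ for uniform $x$ takes $\Theta(N\log\log N)$ broadcasts in the noisy network. It takes $\Theta(\log^*N)$ rounds in the lossy network with $|\Sigma|\ge2$.

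*Proof:* A procedure that reaches the equilibrium makes agent $0$ output $f(x)$, so Theorem 4 applies. Conversely, agent $0$ can learn $x$ by the protocols cited above. ∎

## VI. Conclusion

For almost every binary-action game, a single best response over unreliable broadcast links costs as much as the whole action profile, up to a constant factor. Link failures restrict the beliefs that a protocol can create, and a typical function stays unpredictable under all of them unless they concentrate on a short list. Larger savings must come from structure in the utilities, such as anonymity.

The bounds are asymptotic. They do not cover messages addressed to chosen receivers or the separate per-link acknowledgements allowed in [1]. For lossy links we obtained hard functions with small circuits, but not an explicit one.

## Appendix

### A. Proof of Lemma 1

Observer $j$ simulates agent $j$. Whenever an agent with a free action would broadcast, its observer writes a pair $(b_0,b_1)$. Here $b_a$ is the symbol the agent would send if its action were $a$, given its simulated receptions. The other observers write their symbols directly, and observer $0$ writes the output last. It remains to simulate the reception of $b_{x_k}$ from an agent $k$ with a free action.

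*(i)* Suppose $k$ broadcasts $\ell\le4B$ times. Let $P_a$ be the law of $\ell$ independent $\epsilon$-noisy copies of the bit $a$. The ratio of $P_0$ and $P_1$, in either direction, is at most $((1-\epsilon)/\epsilon)^\ell\le(1-\theta)/\theta$. Hence
$$K_a=\frac{(1-\theta)P_a-\theta P_{1-a}}{1-2\theta}$$
is a probability law, and $(1-\theta)K_a+\theta K_{1-a}=P_a$. By sampling from $K_{y_{jk}}$, observer $j$ obtains $\ell$ independent $\epsilon$-noisy copies of $x_k$. When $b_0\ne b_1$, it takes an unused copy $a$ and receives $b_a$. When $b_0=b_1$, it applies fresh noise to that bit.

*(ii)* If $y_{jk}=?$, observer $j$ declares all $R$ receptions from $k$ erased. Otherwise it samples their erasure pattern conditioned on at least one success. The pattern has the correct law. Whenever a reception succeeds, the observer knows $x_k$ and can read $b_{x_k}$. ∎

### B. Proof of Condition 2 in Theorem 2

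Given $Z$, the process is a board protocol with noisy copies and some flip probability $\theta'\in[\theta/2,\theta]$. Fix $Z$, $x$ and $k$. Consider a step with history $h$ and writer $j$.

Let $\pi$ and $\pi'$ be the probabilities of the event $\{y_{jk}\ne x_k\}$ given $h$, under the inputs $x$ and $x^k$ respectively. The odds of $\pi'$ are those of $\pi$ multiplied by $((1-\theta')/\theta')^2\in[1,\kappa^2]$. Hence
$$0\le\pi'-\pi\le\kappa^2\pi(1-\pi),\qquad1-\pi'\ge(1-\pi)/\kappa^2.$$
Let $P_1$ and $P_0$ be the laws of the next bit on that event and on its complement. They are the same under both inputs. So the next bit has law $P=\pi P_1+(1-\pi)P_0$ under $x$, and law $P'=\pi'P_1+(1-\pi')P_0\ge P/\kappa^2$ under $x^k$. By (F1),
$$D(P\|P')\le\kappa^6\sum\frac{\pi^2(1-\pi)^2(P_1-P_0)^2}{P}=\kappa^6\,\mathbb E[(\Delta\pi)^2\mid h],$$
where $\Delta\pi$ is the change in $\pi$ caused by the next bit.

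Under $x$, each posterior $\pi_{jk}$ is a martingale that starts at $\theta'$. Sum over the steps and over $k$. Then apply (F2) to the final posteriors, and use (1):
$$\sum_k\mathbb E\ln\frac1{\rho_k}\le\kappa^6\,\mathbb E\sum_{j,k}(\pi_{jk}-\theta')^2\le\frac{\kappa^6}2\,\mathbb E\ln\frac1{\mathbb P(w\mid x,Z)}\le\kappa^6L .$$
By (F1) and Markov's inequality, the expected fraction of coordinates with $\rho_k<m^{-1/4}$ is at most
$$\frac{4(\kappa^6L/n+1)}{\ln m}=O\big((\ln N)^{-0.26}\big).$$
So with probability $1-o(1)$, at least half of the coordinates have $\rho_k\ge m^{-1/4}$. ∎

### C. Proof of Theorem 3

Here $\beta=O(\log^*N)$ and $1/\theta=e^{O(\log^*N)}$. In particular $2^\beta\le N$, $1/\theta\le\ln N$ and $L\le N^2$.

Fix $x$ and the data of all observers other than $j$. The history $h$ at any given time then takes at most $2^\beta$ values, each with probability $Q_{j,h}(x)$. Thus
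$$\mathbb E[1/Q_{j,h}(x)]\le2^\beta.\tag{5}$$

*Condition 1.* Let $Q^T_{j,h}$ be $Q_{j,h}$ computed with the coordinates in $T$ forced to be erased. Define
$$\tilde Q_{j,h}(v)=\sum_{U\subseteq S,\ |U|\le9}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,Q^{S\setminus U'}_{j,h}(x[v]).$$
Each term depends only on $v_{U'}$. So $\tilde Q_{j,h}$ is a polynomial of degree at most nine, determined by $(S,x_{S^c},h)$.

Put $\xi_k=\mathbf 1\{y_{jk}=?\}/\theta-1$, which has mean zero and variance at most $1/\theta$. Then $Q^T_{j,h}(x)=\mathbb E[g_{j,h}\prod_{k\in T}(1+\xi_k)]$, and so
$$\tilde Q_{j,h}(x_S)=\mathbb E\Big[g_{j,h}\sum_{U\subseteq S,\ |U|\le9}\ \prod_{k\in U}(-\xi_k)\prod_{k\in S\setminus U}(1+\xi_k)\Big].$$
The coefficient of $\xi_W$ in this sum is $\sum_{U\subseteq W,\,|U|\le9}(-1)^{|U|}$. It is $1$ for $W=\emptyset$ and $0$ for $1\le|W|\le9$. Its absolute value is always at most $2^{|W|}$. By Lemma 4, for all $x$ and $h$,
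$$\mathbb E_S|\tilde Q_{j,h}(x_S)-Q_{j,h}(x)|\le2N^{-4.5}.\tag{6}$$

After a history $h$, the writer $j$ writes $1$ with probability $Q_{j,h1}(x)/Q_{j,h}(x)$. Define a surrogate process that uses the probability $\tilde q_h(x_S)$ instead. Here $\tilde q_h$ is $\tilde Q_{j,h1}/\tilde Q_{j,h}$, clipped to $[0,1]$ and rounded down to a multiple of $N^{-3}$. We set it to $0$ where the denominator is not positive.

Let $e$ and $e'$ be the absolute errors of $\tilde Q_{j,h}$ and $\tilde Q_{j,h1}$ at $x_S$. The two probabilities differ by at most
$$2(e+e')/Q_{j,h}(x)+N^{-3}.$$
Indeed, this is trivial if $e\ge Q_{j,h}(x)/2$, and otherwise the denominator is at least $Q_{j,h}(x)/2$. In the true process $S$ is independent of $(x,h)$. By (5) and (6), the expected difference is $O(N^{-3})$.

Couple the two processes step by step. Their laws $\mathbb P$ and $\tilde{\mathbb P}$ of $(S,x,w)$ differ by $O(LN^{-3})=o(1)$ in total variation. Therefore $\nu(v)=\tilde{\mathbb P}(S,x[v],w)/\mathbb P(\mathcal G)$ satisfies $\mathbb E\|\mu-\nu\|_1=o(1)$.

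Up to a constant, $\nu$ is a product of at most $N^2$ functions of the form $\tilde q$ or $1-\tilde q$. Each $\tilde q$ is determined by $N^3+1$ sets in $\mathcal P_9$: one for the sign of the denominator and one for each rounding threshold. By (F4), there are at most $2^{N^{5.5}}$ such products, over all protocols. Each has at most $2^m+1$ level sets. Let $\mathcal C$ consist of all these sets.

*Condition 2.* For a board $w$ consisting of some complete rounds, define $\rho_k$ as before, and put $\pi_{jk}(x,w)=\mathbb P(y_{jk}=?\mid x,w)$. Call $k$ *$A$-live* if $\rho_k\ge1/A$ and
$$\pi_{jk}(x,w)\ge1/A,\qquad\pi_{jk}(x^k,w)\ge1/A\qquad\text{for all }j.$$
Let $A_0=\max\{100,\,1/\theta,\,\beta+2,\,\log^*N\}$ and $A_{r+1}=\exp(A_r^{12})$. Initially every coordinate is $A_0$-live. Since $A_{r+1}^{13}\le\exp(A_r^{13})$, we have
$$\log^*A_{R+1}\le R+1+\log^*(A_0^{13})\le(c+o(1))\log^*N .$$
Hence $A_{R+1}\le\ln N\le m^{1/4}$. By Lemma 5 below, at least $N/A_{R+1}$ coordinates are $A_{R+1}$-live at the end, except with probability $\sum_r10/A_r=o(1)$. ∎

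### D. Technical Result

**Lemma 5.** In the setting of Appendix C, let $A\ge\max\{100,\beta+2\}$ and $A'=\exp(A^{12})\le N$. Consider the event that at least $N/A$ coordinates are $A$-live before a given round, and fewer than $N/A'$ are $A'$-live after it. Its probability is at most $10/A$.

*Proof:* Let $w$ be the board before the round. Given $(x,w)$, the messages of the round are independent. We use three laws for the message of observer $j$:

- $P_j$, given $(x,w)$;
- $P_j^k$, given $(x^k,w)$;
- $O_{jk}$, given $w$ and $y_{jk}=?$, which is the same under $x$ and $x^k$.

Put $a_{jk}=O_{jk}/P_j$. By Bayes' rule, the round multiplies $\pi_{jk}(x,w)$ by $a_{jk}$, multiplies $\pi_{jk}(x^k,w)$ by $O_{jk}/P_j^k$, and multiplies $\rho_k$ by $\prod_jP_j^k/P_j$. These ratios are evaluated at the messages written. If $k$ is live, then $O_{jk}\le AP_j$ and $O_{jk}\le AP_j^k$.

Let $Y_j=\ln(1/Q_{j,w'}(x))$, where $w'$ is the board after the round. By (5), $\mathbb P(Y_j>\beta+t)\le e^{-t}$, so $\mathbb EY_j^2\le A^2$. Applying (F2) before and after the round gives
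$$\sum_k\pi_{jk}(x,w)^2\,(a_{jk}-1)^2\le2Y_j .\tag{7}$$
Terms with $\pi_{jk}=0$ are omitted here and below.

*Step 1: many live coordinates have little influence.* Define
$$\Delta_k(x,w)=\sum_j\pi_{jk}(x,w)^2H^2(P_j,O_{jk}).$$
By (7) and (F1), $\mathbb E\sum_k\Delta_k\le2(N+1)A\le4NA$. For live $k$ we have $\mathbb P(x,w)\le A\,\mathbb P(x^k,w)$. A change of variables then gives $\mathbb E\sum_{k\text{ live}}\Delta_k(x^k,w)\le4NA^2$. For live $k$, put
$$I_k=\sum_j\big[H^2(P_j,O_{jk})+H^2(P_j^k,O_{jk})\big].$$
Since $I_k\le A^2(\Delta_k(x,w)+\Delta_k(x^k,w))$, we have $\mathbb E\sum_{k\text{ live}}I_k\le8NA^4$. Except with probability $16/A^2\le1/A$, at most $N/(2A)$ live coordinates have $I_k>A^7$.

We may therefore restrict attention to pairs $(x,w)$ for which $K=\{k\text{ live}:I_k\le A^7\}$ has at least $N/(2A)$ elements. Condition on such a pair.

*Step 2: many of them are spared.* Call $k\in K$ *spared* if $a_{jk}\ge1/4$ for all $j$. Let $s_j=P_j(a_{jk}\ge1/4)$. The ratio $a_{jk}$ has mean one and is at most $A$, so $s_j\ge1/(2A)$. Also $1-s_j\le4H^2(P_j,O_{jk})$. Hence $k$ is spared with probability
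$$\prod_js_j\ge\exp\Big(-\sum_j\frac{1-s_j}{s_j}\Big)\ge e^{-8A^8}.$$
The number $X$ of spared coordinates thus has conditional mean $\bar X\ge e^{-8A^8}N/(2A)$.

By (7), at most $4A^2Y_j$ coordinates in $K$ have $a_{jk}<1/4$. So ignoring observer $j$ changes $X$ by at most $4A^2Y_j$. The Efron–Stein inequality [17] gives
$$\operatorname{Var}(X\mid x,w)\le16A^4\sum_j\mathbb E[Y_j^2\mid x,w].$$
Apply Chebyshev's inequality and average over the pairs $(x,w)$ under consideration. The event $X<\bar X/2$ has probability at most $512A^8e^{16A^8}/N\le1/A$.

*Step 3: a spared coordinate usually stays live.* Condition on $k$ being spared. The messages remain independent, with laws $\hat P_j=P_j(\cdot\mid a_{jk}\ge1/4)$. These satisfy
$$\hat P_j\le8A\,O_{jk}\le8A^2P_j^k,\qquad H^2(\hat P_j,P_j)\le2(1-s_j)\le8H^2(P_j,O_{jk}).$$
The triangle inequality gives $\sum_jH^2(\hat P_j,P_j^k)\le16I_k$. By (F1),
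$$\sum_jD(\hat P_j\|P_j^k)\le16(2+\ln(8A^2))A^7\le16A^8.$$
On the support of $\hat P_j$ we have $P_j\le\hat P_j$. By (F1) and Markov's inequality, $\prod_jP_j^k/P_j\ge e^{-A^{10}}$ except with probability $1/A$.

Next, let $E_j$ be the event $O_{jk}<A^{-10}P_j^k$. Then
$$\hat P_j(E_j)\le8A\,O_{jk}(E_j)\le8A^{-9}P_j^k(E_j)\le32A^{-9}H^2(P_j^k,O_{jk}).$$
So some $E_j$ occurs with probability at most $32/A^2\le1/A$.

Outside these two exceptional events, the round ends with $\rho_k\ge e^{-A^{10}}/A$, with $\pi_{jk}(x,w')\ge1/(4A)$ and with $\pi_{jk}(x^k,w')\ge A^{-11}$ for all $j$. Thus $k$ is $A'$-live.

The expected number of spared coordinates that are not $A'$-live is therefore at most $2\bar X/A$. This number exceeds $\bar X/4$ with probability at most $8/A$. Combining the three steps, at least $\bar X/4\ge N/A'$ coordinates are $A'$-live, except with probability $10/A$. ∎

## References

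[1] S. Aydın and C. Eksin, "Decentralized inertial best-response with voluntary and limited communication in random communication networks," arXiv:2106.07079, 2021.

[2] B. Swenson, C. Eksin, S. Kar, and A. Ribeiro, "Distributed inertial best-response dynamics," *IEEE Trans. Automatic Control*, vol. 63, no. 12, 2018.

[3] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games and Economic Behavior*, vol. 69, no. 1, 2010.

[4] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," in *Proc. STOC*, 2017.

[5] A. El Gamal, "Reliable communication of highly distributed information," in *Open Problems in Communication and Computation*. Springer, 1987.

[6] R. G. Gallager, "Finding parity in a simple broadcast network," *IEEE Trans. Information Theory*, vol. 34, no. 2, pp. 176–180, 1988.

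[7] N. Goyal, G. Kindler, and M. Saks, "Lower bounds for the noisy broadcast problem," *SIAM J. Computing*, vol. 37, no. 6, pp. 1806–1841, 2008.

[8] O. Grossman, B. Haeupler, and S. Mohanty, "Algorithms for noisy broadcast under erasures," arXiv:1808.00838, 2018.

[9] C. Dutta, Y. Kanoria, D. Manjunath, and J. Radhakrishnan, "A tight lower bound for parity in noisy communication networks," in *Proc. SODA*, 2008.

[10] K. Efremenko, G. Kol, D. Paramonov, and R. R. Saxena, "Tight bounds for general computation in noisy broadcast networks," in *Proc. FOCS*, 2021.

[11] K. Efremenko, G. Kol, and R. Saxena, "Interactive coding over the noisy broadcast channel," in *Proc. STOC*, 2018.

[12] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, vol. 19, no. 4, 2008.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

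[14] L. Trevisan and S. Vadhan, "Extracting randomness from samplable distributions," in *Proc. FOCS*, 2000.

[15] A. E. Andreev, "On a method for obtaining more than quadratic effective lower bounds for the complexity of π-schemes," *Moscow Univ. Math. Bull.*, vol. 42, no. 1, 1987.

[16] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: exponential bounds and rates of convergence," *Bernoulli*, vol. 4, no. 3, 1998.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge Univ. Press, 1999.

[19] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Mathematics of Computation*, vol. 54, no. 189, 1990.
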